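# Exact finite-step and global bounds for ADMM: a dilation approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local behaviour of ADMM is governed by a product $N$ of two symmetric matrices, whose eigenvalues were located by Erseghe. We strengthen his theorem from eigenvalues to norms: for every polynomial $P$, the largest value of $\|P(N)\|$ over all dimensions is attained in an explicit one-parameter family of $2\times2$ matrices. This contains the eigenvalue theorem and gives the exact worst case of every relaxation schedule after any number of steps. It also yields the optimal rate of polynomial acceleration. In particular, the $\kappa^{2/3}$ iteration bound of Zhang and White for GMRES-accelerated ADMM improves to the order $\kappa^{1/2}$ suggested by their experiments, with no assumption on eigenvectors. Finally, under an explicit condition, the local rate is shown to hold globally for non-quadratic and non-smooth problems, with a sharp constant. A counterexample shows that some condition is necessary.

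## I. Introduction

The alternating direction method of multipliers (ADMM) is a standard tool of distributed optimisation [2]. It solves

$$\min\ f_1(x_1)+f_2(x_2)\quad\text{s.t.}\quad A_1x_1=A_2x_2+b \tag{1}$$

by minimising an augmented Lagrangian in $x_1$ and $x_2$ in turn, and then updating the multipliers. Its speed depends on an augmentation matrix $E\succ0$ and a relaxation parameter $q$.

Tight linear rates are known when one function is both smooth and strongly convex [3]. When these two properties are split between the functions, contraction factors are given in [4], and the tight one-step factors in [5]. Better factors were recently obtained by modifying the algorithm [6], [7]. Local rates are studied in [8].

The works closest to ours are those of Erseghe [1] and of Zhang and White [9], [10]. Theorem 2 of [1] confines the eigenvalues of the linearised iteration $N$ to an annulus and two real intervals, and gives a local rate $\rho_{\max}$. Zhang and White found a disc-and-interval enclosure when one factor of $N$ is a reflection, and used it to analyse GMRES. Since $N$ is not normal, an enclosure alone does not bound the error after finitely many steps. For this reason [9] assumes that $N$ has a well-conditioned eigenbasis.

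We improve on these results in three ways.

1. We determine the exact worst case of $\|P(N)\|$ for every polynomial $P$, under the hypotheses of [1, Theorem 2] (Theorem 1).
2. We find the optimal accelerated rate in closed form, with dimension-free bounds (Theorem 2).
3. We give a condition under which $\rho_{\max}$ is the exact *global* rate, and show that it cannot be dropped (Theorems 3 and 4).

Several techniques are borrowed. Our dilation is an explicit finite-dimensional instance of the construction behind Boca's theorem on free products of completely positive maps [11], [12]. Acceleration by Faber polynomials [13] and lower bounds from chain-structured problems [14] are classical. Our Lyapunov function is of Lur'e–Postnikov type, in the spirit of [15]. Spiral trajectories are used in [16] to bound the rate of Nesterov's method from below.

Section II fixes the notation. Sections III and IV treat local and global convergence, Section V gives examples, and Section VI concludes. Proofs are in the appendices.

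## II. Structure of ADMM and its eigenvalue locus

### A. Reflected proximity operators

Following [1], let

$$\mathcal P_i(z)=\arg\min_x f_i(x)+\tfrac12\|A_ix-z\|_E^2,\qquad \mathcal D_i(z)=2E^{1/2}A_i\mathcal P_i(E^{-1/2}z)-z+(-1)^iE^{1/2}b .$$

Relaxed ADMM is equivalent to the iteration

$$z_{k+1}=(1-q)z_k+q\,\mathcal D_1\mathcal D_2(z_k), \tag{2}$$

and $q=\frac12$ is the classical method. Fix constants $\overline n_i,\overline p_i\ge0$ with $\overline n_i+\overline p_i>0$, and put

$$m_i=\tfrac12(\overline p_i-\overline n_i),\qquad d_i=\tfrac12(\overline p_i+\overline n_i).$$

**Assumption 1.** Iteration (2) has a fixed point $z^*$, and $\mathcal D_i$ has *slopes in* $[-\overline n_i,\overline p_i]$. This means that $\mathcal D_i=\nabla\phi_i$, where $\phi_i+\frac{\overline n_i}2\|\cdot\|^2$ and $\frac{\overline p_i}2\|\cdot\|^2-\phi_i$ are convex. □

The constants are computed from the data in [1, Sect. III]. For instance, suppose that $A_i=I$ and $E=\epsilon I$, and that $f_i$ is $\mu_i$-strongly convex and $\beta_i$-smooth. Then the slopes lie in

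$$[h(\beta_i/\epsilon),\,h(\mu_i/\epsilon)],\qquad h(x)=\frac{1-x}{1+x}. \tag{3}$$

We shall use Moreau's theorem [17]. The functions $e$ and $\frac12\|\cdot\|^2-e$ are both convex if and only if

$$e(z)=\max_y\ \langle z,y\rangle-\tfrac12\|y\|^2-\omega(y) \tag{4}$$

for a proper, lower semicontinuous, convex $\omega$. The maximiser is $y=\nabla e(z)=\operatorname{prox}_\omega(z)$, and it is characterised by $z-y\in\partial\omega(y)$.

Thus $(\mathcal D_i+\overline n_iI)/(2d_i)$ is a proximity operator. Reflected proximity operators are non-expansive, so

$$\mathcal D_i-m_iI\ \text{ is } d_i\text{-Lipschitz}. \tag{5}$$

Conversely, any two operators with slopes in $[-1,1]$ come from a convex problem (1) with $A_i=E=I$ and $b=0$.

### B. The eigenvalue locus

Let $0\le\underline n_i\le\overline n_i$ and $0\le\underline p_i\le\overline p_i$. We call $N=J_1J_2$ *admissible* if $J_1,J_2$ are real symmetric matrices of any common size, and the eigenvalues of $J_i$ lie in $[-\overline n_i,-\underline n_i]\cup[\underline p_i,\overline p_i]$. These are the matrices $N(\alpha)$ of [1], and $J_i$ plays the role of the Jacobian of $\mathcal D_i$. Define

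$$\overline n=\max(\overline p_1\overline n_2,\overline n_1\overline p_2),\qquad \overline p=\max(\overline p_1\overline p_2,\overline n_1\overline n_2),\qquad \overline r=\sqrt{\overline p_1\overline n_1\overline p_2\overline n_2}.$$

Define $\underline n,\underline p,\underline r$ in the same way from the underlined constants, with min in place of max.

Theorem 2 of [1] states that the eigenvalues of an admissible matrix satisfy

$$\lambda\in[-\overline n,-\underline n]\cup[\underline p,\overline p]\ \text{ if $\lambda$ is real},\qquad \underline r\le|\lambda|\le\overline r\ \text{ otherwise}. \tag{6}$$

The spectral radius of $R=(1-q)I+qN$ is then at most

$$\rho_{\max}=\max\big(|1-q-q\overline n|,\ |1-q+q\overline p|\big).$$

For $\overline p<1$ this bound is smallest at $q^*=2/(2+\overline n-\overline p)$.

## III. Characterisation of the local convergence through norms

Suppose that the $\mathcal D_i$ are affine, as they are for quadratic problems. After $k$ steps with parameters $q_1,\dots,q_k$ the error is

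$$z_k-z^*=P(N)(z_0-z^*),\qquad P(\lambda)=\prod_j(1-q_j+q_j\lambda).$$

Momentum and Krylov methods produce other polynomials with $P(1)=1$. The quantity to be bounded is therefore the spectral norm $\|P(N)\|$.

### A. A planar scenario

For $0\le\varphi\le\pi$, consider the admissible matrix

$$H(\varphi)=(m_1I+d_1S_0)(m_2I+d_2S_\varphi),\qquad S_\varphi=\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{pmatrix}. \tag{7}$$

Such blocks occur in [1, Theorem 1]. We have

$$\det H(\varphi)=\overline r^2,\qquad \operatorname{tr}H(\varphi)=2m_1m_2+2d_1d_2\cos\varphi. \tag{8}$$

The end points of the family are $H(0)=\operatorname{diag}(\overline p_1\overline p_2,\overline n_1\overline n_2)$ and $H(\pi)=-\operatorname{diag}(\overline p_1\overline n_2,\overline n_1\overline p_2)$. Hence the trace sweeps an interval containing $[-2\overline r,2\overline r]$.

It follows that the eigenvalues sweep the circle $|\lambda|=\overline r$, the segment between the diagonal entries of $H(0)$, and the segment between those of $H(\pi)$. They all lie in

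$$\Omega=\{|\lambda|\le\overline r\}\cup[-\overline n,\overline p],$$

and they cover the boundary of $\Omega$.

### B. The general statement

**Theorem 1.** *For every polynomial $P$ with complex coefficients,*

$$\max_{N\text{ admissible}}\|P(N)\|=\max_{0\le\varphi\le\pi}\|P(H(\varphi))\|. \tag{9}$$

*If $\underline r>0$, and $\underline H$ denotes (7) built from the underlined constants, then also*

$$\max_{N\text{ admissible}}\|P(N^{-1})\|=\max_{0\le\varphi\le\pi}\|P(\underline H(\varphi)^{-1})\|. \tag{10}$$

*Proof:* See Appendix A. ∎

The norm $\|P(J_1J_2)\|$ is in general not convex in $J_i$, so (9) does not follow by passing to extreme points. It uses the fact that $0\in[-\overline n_i,\overline p_i]$. The analogous statement already fails for the scalars $J_1=1$ and $J_2\in[1,2]$, with $P(\lambda)=(\lambda-1)(\lambda-2)$.

**Corollary 1.** *If $N$ is admissible and $P$ has degree at most $k$, where $k\ge1$, then*

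$$\|P(N)\|\le52\,k\,\max_\Omega|P|. \tag{11}$$

*Proof:* See Appendix B. ∎

The order $k$ cannot be improved. Take $\overline p_1=\overline n_1=\overline p_2=1$ and $\overline n_2=0$. Then $\Omega=[-1,1]$, and $H(\pi/2)$ is nilpotent with norm one. For odd $k$, the Chebyshev polynomial $T_k$ gives $\|T_k(H(\pi/2))\|=k$.

*Remark 1.* Theorem 1 contains (6). Indeed, the complement of $\Omega$ is connected. For $\lambda\notin\Omega$, Runge's theorem therefore provides $P$ with $P(\lambda)=1>\max_\Omega|P|$. Applying (11) to the powers of $P$ gives $P(N)^j\to0$, so $\lambda$ is not an eigenvalue. This proves the outer bounds in (6). If $\underline r>0$, the same argument for $J_1^{-1}J_2^{-1}=(N^{-1})^T$ proves the inner bounds. If $\underline r=0$, they are vacuous. □

*Remark 2.* This derivation also closes a gap. The treatment of real eigenvalues in [1] uses $x^TTx\ge0$ for a diagonalisable matrix $T$ with positive eigenvalues. That inequality fails for $T=\left(\begin{smallmatrix}1&4\\0&2\end{smallmatrix}\right)$ and $x=(1,-1)^T$. □

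### C. Optimal acceleration

The conclusions of [1] call for methods that exploit the shape of the locus. The next theorem identifies the best rate that any polynomial method can reach. For $\overline p<1$, put

$$K=\frac{(1+\overline p_1\overline n_2)(1+\overline n_1\overline p_2)}{(1-\overline p_1\overline p_2)(1-\overline n_1\overline n_2)},\qquad \tau=\frac{\sqrt K-1}{\sqrt K+1}. \tag{12}$$

**Theorem 2.** *Let $\overline p<1$ and $k\ge1$. Let $\Pi_k$ be the set of real polynomials of degree at most $k$ with $P(1)=1$.*

*a) There is an explicit $P_k\in\Pi_k$ such that, for every admissible $N$,*

$$\|P_k(N)\|\le312\,k^{3/2}\,\tau^k .$$

*b) For every $\delta>0$ there are an admissible $N$ and a vector $\xi\ne0$ such that*

$$\|P(N)\xi\|\ge(1-\delta)\,\tau^k\|\xi\|\qquad\text{for all }P\in\Pi_k .$$

*Proof:* See Appendix C. ∎

In b) the polynomial may depend on $N$ and $\xi$. The lower bound thus covers adaptive methods such as GMRES, as well as cyclic choices of $q$.

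## IV. Characterisation of the global convergence

We now allow the $\mathcal D_i$ to be nonlinear and non-differentiable. By (5), $\mathcal D_1\mathcal D_2$ is $\max(\overline n,\overline p)$-Lipschitz. If $\overline n\le\overline p$ and $0<q\le1$, the triangle inequality shows at once that $\rho_{\max}$ is a global rate.

If $\overline n>\overline p>0$ and $0<q\le q^*$, this argument breaks down, because a single step can reduce the error by less than $\rho_{\max}$ predicts (see (19)). The loss need not accumulate.

**Theorem 3.** *Let Assumption 1 hold with $0<\overline p<1$ and $\overline p\le\overline n$. Suppose that*

$$\frac{\overline n-\overline p}{\overline n+\overline p}\le\frac{\overline p}{1-\overline p},\qquad\text{or equivalently}\qquad\frac1{\overline p}-\frac1{\overline n}\le2. \tag{13}$$

*Then, for $0<q\le2/(1+\overline n)$, every $z_0$ and every $k$,*

$$\|z_k-z^*\|\le\sqrt{\overline n/\overline p}\ \ \rho_{\max}^k\,\|z_0-z^*\|. \tag{14}$$

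*Over the problems with given $\overline n$ and $\overline p$, the rate is best possible, and for $q\le q^*$ so is the constant. The bound remains true if $\mathcal D_1$ is only required to satisfy (5).*

*Proof:* See Appendix D. ∎

The range of $q$ consists of all positive values with $\rho_{\max}\le1$. For convex problems one can take $\overline n\le1$, so (13) holds whenever $\overline p\ge\frac13$. Hence, *for convex problems with $\frac13\le\overline p<1$, the exact worst-case global rate is $\rho_{\max}$ for every $0<q\le1$.*

For small $\overline p$ the linearised prediction can fail, even arbitrarily close to $z^*$.

**Theorem 4.** *Let $0<\overline p<\min(\overline n,1)$ and $0<q\le q^*$.*

*a) Suppose that*

$$\frac{\overline n-\overline p}{\overline n+\overline p}>\frac{2\overline p}{1-\overline p}.$$

*Then there are operators on $\mathbb R^2$ satisfying Assumption 1 with these values of $\overline n,\overline p$, and a point $z_0\ne z^*$, such that $\|z_k-z^*\|=r^k\|z_0-z^*\|$ with $\rho_{\max}<r<1$.*

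*b) If $\mathcal D_1$ is only required to satisfy (5), such an example exists whenever (13) fails.*

*Proof:* See Appendix E. ∎

In the wider class of b), condition (13) is therefore necessary and sufficient for $q\le q^*$. For $\overline n=1$, part a) gives convex counterexamples whenever $0<\overline p<\sqrt5-2$.

## V. Application examples

### A. Acceleration without tuning the penalty

In the setting of (3), let $\mu_1+\mu_2>0$ and $\mu_i\le\epsilon\le\beta_i$ for $i=1,2$. The identity $1-h(x)h(y)=2(x+y)/((1+x)(1+y))$ turns (12) into

$$K=\frac{(\mu_1+\beta_2)(\beta_1+\mu_2)}{(\mu_1+\mu_2)(\beta_1+\beta_2)},$$

which does not depend on $\epsilon$. The resulting $\tau$ equals the factor obtained in [6, Theorem 3.4] for a modified, optimally tuned Peaceman–Rachford method. On quadratic problems, Theorem 2 reaches it with any penalty in this range.

The Lasso example of [1] has $\mu_1=0.3465$, $\beta_1=60.75$, $\mu_2=0$, $\beta_2=\infty$ and $\epsilon=1$. For its linearised iteration, the factor drops from $\rho_{\max}\approx0.968$ to $\tau\approx0.860$.

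### B. GMRES-accelerated ADMM

Zhang and White consider quadratic problems with curvature bounds $m<\ell$ and condition number $\kappa=\ell/m$. By [9, Proposition 6], the relative residual of GMRES after $k+2$ steps is at most

$$C\min_{P\in\Pi_k}\|P(N)\|.$$

Here $C$ is their scaling constant $c_1\kappa_P$. By their equation (9), $N$ is the product of $\operatorname{diag}(I,-I)$ and a symmetric matrix with eigenvalues in $[h(\ell/\epsilon),h(m/\epsilon)]$.

For $\epsilon\notin[m,\ell]$ they prove an iteration bound of order $\sqrt\kappa$. For $\epsilon\in[m,\ell]$ they prove order $\kappa^{2/3}$, assuming a well-conditioned eigenbasis [9, Theorems 7 and 9].

In the latter range, (12) gives $K=\kappa$. With no assumption on eigenvectors, Theorem 2 bounds the relative residual by

$$312\,C\,k^{3/2}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k .$$

Accuracy $\delta$ is thus reached in $O(\sqrt\kappa\log(C\kappa/\delta))$ steps. The exponent $\frac12$ is the one suggested by their experiments, and it matches the lower bound of [10].

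### C. One smooth and one strongly convex function

Let $f_1$ be convex and $\beta$-smooth, let $f_2$ be $\mu$-strongly convex, and let $A_i=I$. Suppose that $s=\sqrt{\mu/\beta}\le\frac12$. With $\epsilon=\sqrt{\mu\beta}$ we have $\overline n=1$, $\overline p=h(s)\ge\frac13$ and $q^*=(1+s)/(1+2s)$. At $q=q^*$, Theorem 3 gives

$$\|z_k-z^*\|\le\sqrt{\frac{1+s}{1-s}}\ (1+2s)^{-k}\,\|z_0-z^*\|. \tag{15}$$

Every other constant tuning is slower in the worst case. Indeed, scalar instances realise $N=-1$, $N=h(\mu/\epsilon)$ and $N=h(\epsilon/\beta)$, and one of the last two exceeds $h(s)$ unless $\epsilon=\sqrt{\mu\beta}$.

The rate in (15) improves the factor $(1+s)^{-1}$ of [4, Theorem 5.6], which is the Douglas–Rachford benchmark used in [6], [7].

The number $(1+2s)^{-1}$ appears in [1, Sect. IV] as a one-step contraction factor, but (19) shows that it is not one. Consequently, the rate in (15) is also strictly smaller than every one-step factor for this class, including the tight ones of [5], whatever their tuning.

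## VI. Conclusions

The planar matrices (7) determine the exact worst case of every polynomial in the linearised ADMM iteration. This recovers the eigenvalue locus of [1] and gives the optimal accelerated rate. Under (13), the unaccelerated local rate is also the global one.

Some cases remain open. For convex problems with $\overline n=1$, Theorems 3 and 4 do not decide the range $\sqrt5-2\le\overline p<\frac13$. We have not treated nonlinear problems with $\overline n<\overline p$ and $q>1$. Theorem 2 concerns affine operators only, and its prefactor is not claimed to be optimal.

## Appendix A. Proof of Theorem 1

Each $H(\varphi)$ is admissible, so only the upper bound in (9) needs proof. Let $N=J_1J_2$ act on $\mathcal H$, and fix $k\ge\max(1,\deg P)$.

### A. Dilation to matrices with two eigenvalues

For a symmetric $J$ with eigenvalues in $[-\overline n_i,\overline p_i]$, put

$$B_i(J)=\begin{pmatrix}J&C\\ C&2m_iI-J\end{pmatrix},\qquad C=\big(d_i^2I-(J-m_iI)^2\big)^{1/2}.$$

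This matrix is symmetric, and $(B_i(J)-m_iI)^2=d_i^2I$. Since $0\in[-\overline n_i,\overline p_i]$, the matrix $B_i(0)$ is defined, and its upper left block vanishes.

Attach a copy $\mathcal H_j$ of $\mathcal H$ to each vertex of the path $-2k,\dots,2k$. Colour the edges alternately with $1$ and $2$. Call the endpoint of an edge that is closer to $0$ *inner*, and the other one *outer*.

Define a block diagonal matrix $\hat J_i$ on $\bigoplus_j\mathcal H_j$ as follows, always listing the inner vertex first.

- On the edge of colour $i$ that contains $0$, it is $B_i(J_i)$.
- On every other edge of colour $i$, it is $B_i(0)$.
- On an end vertex that meets no edge of colour $i$, it is $\overline p_iI$.

Then $\hat J_i=m_iI+d_i\hat S_i$, where $\hat S_i$ is symmetric and $\hat S_i^2=I$.

Let $\mathcal O_i$ be the sum of the spaces at the outer vertices of the edges of colour $i$. It is orthogonal to $\mathcal H_0$, and two facts hold.

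1. If $\xi\in\mathcal H_0$, then $\hat J_i\xi\in J_i\xi+\mathcal O_i$.
2. If $\mathcal H_j\subset\mathcal O_{3-i}$ and $|j|<2k$, then $\hat J_i\mathcal H_j\subset\mathcal O_i$. This is because $j$ is then the inner vertex of an edge carrying $B_i(0)$.

Each multiplication moves the support by at most one vertex. Starting from $\mathcal H_0$, an end vertex is therefore reached only after $2k$ multiplications. By induction,

$$(\hat J_1\hat J_2)^j\xi\in N^j\xi+\mathcal O_1,\qquad \xi\in\mathcal H_0,\quad 0\le j\le k.$$

So $P(N)$ is the $\mathcal H_0$ diagonal block of $P(\hat J_1\hat J_2)$, and $\|P(N)\|\le\|P(\hat J_1\hat J_2)\|$.

### B. Reduction to the plane

We use the two-subspace theorem [18]. Given two symmetric involutions of a finite-dimensional real space, the space is an orthogonal sum of common invariant lines and planes. On each plane, in a suitable orthonormal basis, the involutions are $S_0$ and $S_\varphi$ for some $\varphi\in(0,\pi)$.

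Apply this to $\hat S_1$ and $\hat S_2$. On a plane, $\hat J_1\hat J_2$ is some $H(\varphi)$. On a line, it is a diagonal entry of $H(0)$ or $H(\pi)$. This proves (9).

For (10), apply (9) to $J_1^{-1}J_2^{-1}=(N^{-1})^T$, whose factors have eigenvalues in $[-1/\underline n_i,1/\underline p_i]$. The corresponding planar matrices are $(\underline H(\varphi)^{-1})^T$, and transposition preserves norms. Equality holds because $\underline H(\varphi)$ is admissible. ∎

## Appendix B. Proof of Corollary 1

Let $M=\max_\Omega|P|$. By Theorem 1 it suffices to treat $H=H(\varphi)$. Write its Schur form as $\left(\begin{smallmatrix}\lambda_1&t\\0&\lambda_2\end{smallmatrix}\right)$. Since

$$2|t|^2\le\|H-H^T\|_F^2=2(2d_1d_2\sin\varphi)^2,$$

we have

$$\|P(H)\|\le M+|F(\varphi)|,\qquad F(\varphi)=2d_1d_2\sin\varphi\ \frac{P(\lambda_1)-P(\lambda_2)}{\lambda_1-\lambda_2}.$$

The divided difference is a symmetric polynomial in $\lambda_1,\lambda_2$ of degree at most $k-1$. By (8), $F$ is therefore an odd trigonometric polynomial of degree at most $k$.

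Choose $\varphi_1,\varphi_2\in[0,\pi]$ at which the trace equals $2\overline r$ and $-2\overline r$. Then

$$(\lambda_1-\lambda_2)^2=(2d_1d_2)^2(\cos\varphi-\cos\varphi_1)(\cos\varphi-\cos\varphi_2).$$

Concavity of the sine on $[0,\pi]$ gives

$$|\cos\varphi-\cos\varphi_j|=2\sin\frac{\varphi+\varphi_j}2\,\sin\frac{|\varphi-\varphi_j|}2\ge\frac{\sin\varphi\ |\varphi-\varphi_j|}\pi .$$

Hence $|F(\varphi)|\le2\pi M/\min_j|\varphi-\varphi_j|$ on $(0,\pi)$.

Let $F^*=\max|F|$, which we may assume positive. Bernstein's inequality states that $|F'|\le kF^*$. Thus $|F|\ge F^*/2$ on a closed interval of length $1/k$ centred at a maximiser in $[0,\pi]$. This interval lies in $(0,\pi)$, because $F(0)=F(\pi)=0$. It contains a point at distance at least $1/(4k)$ from both $\varphi_1$ and $\varphi_2$.

At that point we obtain $F^*/2\le8\pi kM$. Since $1+16\pi k\le52k$, (11) follows. ∎

## Appendix C. Proof of Theorem 2

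Put

$$X(\lambda)=\frac{\lambda+\overline r^2/\lambda-2m_1m_2}{2d_1d_2},$$

omitting the term $\overline r^2/\lambda$ when $\overline r=0$. By Section III-A, $X$ maps the boundary of $\Omega$ into $[-1,1]$. The numbers $2d_1d_2(X(1)\pm1)$ are the numerator and denominator of $K$. Hence

$$X(1)=\frac{K+1}{K-1}=\frac{\tau+\tau^{-1}}2,\qquad T_k(X(1))\ge\tfrac12\tau^{-k}. \tag{16}$$

### A. Upper bound

If $\overline r=0$, take $P_k=T_k(X)/T_k(X(1))$. Then $|P_k|\le2\tau^k$ on $\Omega$.

If $\overline r>0$, the Laurent polynomial $T_k(X(\lambda))$ is invariant under $\lambda\mapsto\overline r^2/\lambda$. It can therefore be written as

$$T_k(X(\lambda))=Q(\lambda)+Q(\overline r^2/\lambda),\qquad Q(\lambda)=\sum_{j=0}^kc_j(\lambda/\overline r)^j,\quad c_j\in\mathbb R. \tag{17}$$

We take

$$P_k(\lambda)=\frac{Q(\lambda)+Q(\overline r^2)}{T_k(X(1))},$$

which belongs to $\Pi_k$ by (17).

On the circle $|\lambda|=\overline r$ we have $|T_k(X)|\le1$, so Parseval's identity gives $4c_0^2+2\sum_{j\ge1}c_j^2\le1$. By Cauchy–Schwarz, on the disc $|\lambda|\le\overline r$,

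$$|Q|\le\sum_j|c_j|\le\sqrt{1/4+k/2}\le\sqrt k .$$

On the rest of $\Omega$, (17) then gives $|Q|\le1+\sqrt k$. The point $\overline r^2$ lies in the disc, because $\overline r\le\overline p<1$.

In both cases $\max_\Omega|P_k|\le6\sqrt k\,\tau^k$, and a) follows from Corollary 1.

### B. Lower bound

On two-sided sequences, let $\Sigma_1$ swap all pairs of entries $(2j-1,2j)$, and let $\Sigma_2$ swap all pairs $(2j,2j+1)$. Put $J_i=m_iI+d_i\Sigma_i$.

The plane of sequences with $\xi_{j+2}=\tau\xi_j$ is invariant under both swaps. In the coordinates $(\xi_0,\xi_1)$,

$$\Sigma_1=\begin{pmatrix}0&\tau^{-1}\\ \tau&0\end{pmatrix},\qquad\Sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

On this plane $J_1J_2$ has determinant $\overline r^2$. By (16), its trace is $2m_1m_2+d_1d_2(\tau+\tau^{-1})=1+\overline r^2$. It therefore fixes a real sequence $\xi\ne0$.

Restrict everything to the indices $0,\dots,2L-1$, with $L>2k$, and let $\Sigma_1$ fix the two end entries. Then $N=J_1J_2$ is admissible, and $(I-N)\xi$ is supported on the two ends.

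For $P\in\Pi_k$, write $P(\lambda)=1-\tilde P(\lambda)(1-\lambda)$ with $\deg\tilde P<k$. Multiplication by $N$ spreads a support by at most two indices. Thus $P(N)\xi$ agrees with $\xi$ on the indices $2k,\dots,2(L-k)-1$, and

$$\frac{\|P(N)\xi\|^2}{\|\xi\|^2}\ge\frac{\sum_{j=k}^{L-k-1}\tau^{2j}}{\sum_{j=0}^{L-1}\tau^{2j}}.$$

The right side tends to $\tau^{2k}$ as $L\to\infty$, which proves b). ∎

## Appendix D. Proof of Theorem 3

### A. Normalisation

Write $n=\overline n$ and $p=\overline p$. After translations, $z^*=0$ and $\mathcal D_i(0)=0$.

For real $c\ne0$, the pair $\mathcal D_1(\cdot/c)$, $c\mathcal D_2$ generates the same iteration. Choose $c=\overline p_1$ if $n=\overline p_1\overline n_2$, and $c=-\overline n_1$ otherwise. After enlarging the slope intervals if necessary, we may assume that

$$[-\overline n_1,\overline p_1]=[-p/n,\,1],\qquad[-\overline n_2,\overline p_2]=[-n,\,p]. \tag{18}$$

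These operations also preserve (5).

Suppose first that $q\le q^*$, and put

$$\sigma=1-q+qp=\rho_{\max},\qquad u=q(p+n),\qquad v=up/n\le u.$$

Direct substitution shows that

$$q\le q^*\iff u\le2\sigma,\qquad\qquad(13)\iff(1-\sigma)(u-v)\le uv .$$

In particular, $0<\sigma\le1$.

### B. A Lyapunov function

Write $(\mathcal D_2+nI)/(n+p)=\nabla e$, with $e$ as in (4) and $e(0)=0$. Since $\nabla e(0)=0$, we have $\omega\ge\omega(0)=0$ and $0\le e(z)\le\frac12\|z\|^2$. Define

$$V(z)=u\|z\|^2-2(u-v)e(z),\qquad\text{so that}\qquad v\|z\|^2\le V(z)\le u\|z\|^2.$$

Given $z$, let $y=\nabla e(z)$ and $x=z-y$. Then $\mathcal D_2z=-nx+py$. Moreover, $x\in\partial\omega(y)$ gives $0\le\omega(y)\le\langle x,y\rangle$.

Write the next iterate as $z^+=\sigma z+\Delta$, where $\Delta=q(\mathcal D_1\mathcal D_2z-pz)$. Property (5) for $\mathcal D_1$ gives

$$\big\langle\mathcal D_1\mathcal D_2z-\mathcal D_2z,\ \mathcal D_1\mathcal D_2z+\tfrac pn\mathcal D_2z\big\rangle\le0 .$$

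After multiplication by $q^2$, this reads

$$\langle\Delta+ux,\ \Delta+vy\rangle\le0 .$$

Nothing else about $\mathcal D_1$ is used.

Now evaluate the expression in (4) at the trial point $\sigma y$, and use $\omega(\sigma y)\le\sigma\omega(y)$. This gives

$$e(z^+)\ge\sigma\langle z^+,y\rangle-\tfrac12\sigma^2\|y\|^2-\sigma\omega(y)=\sigma^2e(z)+\sigma\langle\Delta,y\rangle-\sigma(1-\sigma)\omega(y).$$

Combining the last two inequalities,

$$\begin{aligned}V(z^+)-\sigma^2V(z)&\le u\|\Delta\|^2+2\sigma\langle\Delta,ux+vy\rangle+2\sigma(1-\sigma)(u-v)\,\omega(y)\\ &\le-(2\sigma-u)\|\Delta\|^2-2\sigma\big[uv-(1-\sigma)(u-v)\big]\langle x,y\rangle\\ &\le0.\end{aligned}$$

Since $u/v=n/p$, this proves (14) for $q\le q^*$.

If $q^*<q\le1$, run the same argument with $p$ replaced by $p'=n+2-2/q$. We have $p<p'\le n$, so (13) persists. We also have $p'\le1$, because $q\le2/(1+n)$. Now $q=2/(2+n-p')$ and $\sigma=q(1+n)-1=\rho_{\max}$, while the constant decreases to $\sqrt{n/p'}$.

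If $q>1$, the triangle inequality gives the factor $q-1+qn=\rho_{\max}$ directly.

### C. Sharpness

One of the scalar instances $N=p$ and $N=-n$ attains the rate.

For $q\le q^*$, take the constants (18) and $N=H(\varphi)$. As $\varphi\downarrow0$,

$$R=\sigma I+\tfrac12u\varphi Z+O(\varphi^2),\qquad Z=\begin{pmatrix}0&1\\-p/n&0\end{pmatrix}.$$

In particular,

$$\|R\|=\rho_{\max}+\tfrac14u(1-p/n)\varphi+O(\varphi^2). \tag{19}$$

With $\varphi=2\sigma t/(uk)$, we get $\sigma^{-k}R^k\to e^{tZ}$ as $k\to\infty$. For $t=\frac\pi2\sqrt{n/p}$ the limit is $\sqrt{n/p}\,Z$, whose norm is $\sqrt{n/p}$. ∎

## Appendix E. Proof of Theorem 4

We keep the notation $n,p,\sigma,u,v$ and the intervals (18). Here $0<\sigma<1$. Identify $\mathbb R^2$ with $\mathbb C$.

### A. Interpolation along a spiral

**Lemma 1.** *Fix $\chi>\sigma/(1-\sigma)$, and let $\zeta=re^{\mathrm i\theta}$, with small $\theta>0$, be sufficiently close to $\sigma$. If $\operatorname{Re}w\ge\chi\theta|\operatorname{Im}w|$, there is a proper, lower semicontinuous, convex $\psi$ such that $0\in\partial\psi(0)$ and $w\zeta^k\in\partial\psi(\zeta^k)$ for all $k\ge0$.*

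*Proof:* Put $r=e^{-\ell}$, $\nu=r/(1-r)$ and $\gamma=\frac12(\operatorname{Re}w-\nu\theta\operatorname{Im}w)$. Define

$$\psi(x)=\sup_{k\ge0}\ \gamma r^{2k}+\langle w\zeta^k,x-\zeta^k\rangle .$$

It suffices to show that the $j$th term is the largest at $x=\zeta^j$. The condition at $0$ then follows because the graph of $\partial\psi$ is closed.

Let $m=j-k$. At $x=\zeta^j$, the $j$th term minus the $k$th, divided by $r^{j+k}$, equals

$$\operatorname{Re}w\,(\cosh m\ell-\cos m\theta)+\operatorname{Im}w\,(\nu\theta\sinh m\ell-\sin m\theta). \tag{20}$$

For $m\ge1$, summing geometric series gives $\nu(1-r^m)\le m\le\nu(r^{-m}-1)$. Hence, for every integer $m$,

$$|\nu\sinh m\ell-m|\le\nu(\cosh m\ell-1).$$

In addition,

$$|m\theta-\sin m\theta|\le|m|^3\theta^3/6\le4\theta^3\ell^{-4}(\cosh m\ell-1).$$

So (20) is non-negative as soon as $\nu+4\theta^2\ell^{-4}\le\chi$, which holds for $\zeta$ near $\sigma$. ∎

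For such a $\psi$, the map $\operatorname{prox}_\psi$ sends $(1+w)\zeta^k$ to $\zeta^k$. Given $a<a'$, the operator $\mathcal D=a'I-(a'-a)\operatorname{prox}_\psi$ has slopes in $[a,a']$ and vanishes at $0$. It multiplies each point $(1+w)\zeta^k$ by

$$\frac{a+a'w}{1+w}.$$

Replacing $\mathcal D$ by $c\,\mathcal D(\cdot/c)$, with complex $c\ne0$, preserves the slopes. We can therefore obtain the same action on any prescribed spiral $\{c'\zeta^k\}_{k\ge0}$ with $c'\ne0$.

### B. Closing the loop

For the intervals (18), the two multipliers are

$$g_1=\frac{-p/n+w_1}{1+w_1},\qquad g_2=\frac{-n+pw_2}{1+w_2}.$$

The equation $1-q+qg_1g_2=\zeta$ is equivalent to

$$(\zeta-\sigma)(1+w_1)(1+w_2)+uw_1+vw_2=0. \tag{21}$$

Take $\zeta=\sigma e^{(\eta+\mathrm i)\theta}$ with $\eta>0$, and $w_2=(\chi\theta+\mathrm i)/v$. Solve (21) for $w_1$. As $\theta\downarrow0$ we have $w_1=-\mathrm i/u+O(\theta)$. Taking real parts in (21) gives

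$$\frac{\operatorname{Re}w_1}{\theta|\operatorname{Im}w_1|}\longrightarrow\sigma\Big(\frac1v-\frac1u\Big)-\chi-\eta\sigma\Big(1+\frac1{uv}\Big). \tag{22}$$

For $j=1,2$, direct substitution shows that

$$\frac{n-p}{n+p}>\frac{jp}{1-p}\iff\sigma\Big(\frac1v-\frac1u\Big)>\frac{j\sigma}{1-\sigma}.$$

In case a), we can therefore fix $\chi>\sigma/(1-\sigma)$ and $\eta>0$ so that the limit in (22) exceeds $\chi$. For small $\theta$, Lemma 1 applies to both $w_1$ and $w_2$. Let $\mathcal D_2$ act as multiplication by $g_2$ on $\{\zeta^k\}$, and let $\mathcal D_1$ act as multiplication by $g_1$ on $\{g_2\zeta^k\}$. Here $g_2\ne0$ because $w_2$ is not real. Then $z^*=0$ is a fixed point, $z_k=\zeta^k$ solves (2), and $\rho_{\max}=\sigma<|\zeta|<1$.

In case b), we can fix $\chi>\sigma/(1-\sigma)$ and $\eta>0$ so that the limit in (22) is positive. Then $\operatorname{Re}w_1>0$ for small $\theta$, so $g_1$ lies in the disc with diameter $[-p/n,1]$. Multiplication by $g_1$ thus satisfies (5). We take it as $\mathcal D_1$, and construct $\mathcal D_2$ as before. ∎
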